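# The Complexity of Certifying Global Identifiability of Reaction Networks from Stationary Means and Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the linear noise approximation, a chemical reaction network has a Gaussian stationary distribution. The network is globally identifiable if this distribution determines every positive vector of rate constants up to a common factor. We ask whether this property can be read from the wiring diagram, for acyclic networks of genes that are produced, degraded, and linearly activated by one another. Every such network with a single unregulated gene is globally identifiable. For two-layer networks with at most two targets per regulator, we give a necessary and sufficient graph criterion. With up to three targets per regulator, the problem becomes complete for the universal theory of the reals, and hence coNP-hard. In fact, up to a Euclidean factor, the non-identifiable rate vectors can be homeomorphic to the set of positive solutions of any system of integer polynomial equations. Deciding whether two alternative basal production reactions can be discriminated is equally hard. Finally, when the copy numbers of the unregulated genes vary separately according to a known finite distribution, an acyclic network is globally identifiable exactly when it is connected.

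## 1 Introduction

Single cell experiments often record the molecular content of many cells at steady state, without following any one cell in time. Before fitting a chemical reaction network (CRN) to such data, one would like to know whether the data determine its rate constants. The true constants are unknown when the experiment is planned, so the strongest guarantee is one that holds for all of their possible values. This guarantee is called global identifiability.

Grunberg and Del Vecchio [10] formulated this question for the stationary distribution of the linear noise approximation (LNA). They expressed it as a rank condition and gave a sufficient test based on a Gröbner basis computation. With the test they certified several small networks, including a cascade of three linearly activating genes. They also showed by example that variation in plasmid copy number can restore identifiability. Their work does not determine whether general polynomial algebra is needed, or whether simple networks could be handled by inspecting a graph.

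Related models suggest that a graph criterion should exist. Drton, Foygel, and Sullivant [7] found one for global identifiability of linear structural equation models. Closer to our setting, Dettling et al. [5] considered the stationary covariance of an Ornstein–Uhlenbeck process with known diagonal noise. They proved that the drift is globally identifiable exactly when its graph has no two-cycle. In particular, all acyclic graphs are identifiable. That result does not apply to the LNA, where the noise depends on the unknown rate constants.

For unknown noise, generic identifiability has been obtained from higher cumulants [14] and from interventions [15]. Identifiability of stochastic CRNs from their dynamics is studied in [8, 9]. The closest hardness result that we know is due to Dörfler et al. [6]. They showed that deciding whether a *given numerical covariance matrix* determines the parameters of a linear structural equation model is hard for $\forall\mathbb R$, the class defined by the universal theory of the reals. Their reduction stores polynomial equations in the entries of that matrix. In our problem the input is only a wiring diagram, and the parameters compatible with any given data solve a linear system.

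In this work we determine the complexity of the problem posed in [10]. It is $\forall\mathbb R$-complete already for networks with one layer of regulators, one layer of targets, linear activation, and at most three targets per regulator (Theorem 4.2). This architecture is familiar from bacterial transcription networks [19]. The proof shows that the non-identifiable parameters of such networks can encode arbitrary polynomial equations (Theorem 4.1), in the spirit of Mnëv's universality theorem for point configurations [11].

We also identify cases in which a graph criterion does exist. These are acyclic activation networks with one unregulated gene (Theorem 3.1), two-layer networks with at most two targets per regulator (Theorem 3.2), and acyclic activation networks whose unregulated genes vary separately in copy number (Theorem 6.1). All results concern the LNA with every species measured.

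Section 2 defines the models and the decision problem. Section 3 gives the graph criteria, and Section 4 proves universality and hardness. Section 5 treats model discrimination, and Section 6 treats extrinsic noise.

## 2 Problem Setting

### 2.1 The linear noise approximation

Consider a mass action CRN $\mathcal R$ with $n$ species and $r$ reactions. Reaction $j$ has reactant vector $y_j$, net change $\nu_j$, rate constant $k_j$, and flux $q_j=k_jx^{y_j}$. Put $S=[\nu_1\ \cdots\ \nu_r]$, and let $J$ be the Jacobian of $x\mapsto Sq$.

As in [10], our *standing assumption* is that for every $k>0$, the equation $\dot x=Sq$ has exactly one equilibrium in $\mathbb R^n_{\ge0}$, and that $J$ is Hurwitz there. In a known volume $\Omega$, the stationary distribution of the LNA is $\mathcal N(x,P/\Omega)$, where

$$Sq=0,\qquad JP+PJ^T+S\operatorname{diag}(q)S^T=0. \tag{2.1}$$

We call $(x,P)$ the *stationary pair* of $k$. Since (2.1) is linear in $k$, it can be written as $A(x,P)k=0$.

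**Definition 2.1.** Let $G$ be a directed acyclic graph on $\{1,\dots,n\}$. The *activation network* $\mathcal R_G$ consists of the reactions

$$\emptyset\xrightarrow{a_i}\mathrm X_i,\qquad \mathrm X_i\xrightarrow{d_i}\emptyset,\qquad \mathrm X_j\xrightarrow{b_{ij}}\mathrm X_j+\mathrm X_i,$$

for all vertices $i$ and all edges $j\to i$. Its rate vector is $k=(a,b,d)$.

A *source* is a vertex with no incoming edge, that is, an unregulated gene. We call $G$ *two-layer* if it has no isolated vertex and every edge starts at a source. In that case the sources are called *regulators*, and the other vertices are called *targets*. Connectivity always refers to the underlying undirected graph.

Put $b_{ij}=0$ for non-edges, $D=\operatorname{diag}(d)$, and $M=(b_{ij})-D$. In a topological order, $M$ is triangular with negative diagonal, so the standing assumption holds. At equilibrium, the production and degradation fluxes of species $i$ both equal $d_ix_i$. Thus (2.1) becomes

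$$a+Mx=0,\qquad MP+PM^T+2D\operatorname{diag}(x)=0. \tag{2.2}$$

The propensities are affine, so these equations also give the exact first two moments of the chemical master equation.

In the same way, a real vector $k'=(a',b',d')$ with matrices $M',D'$ lies in $\ker A(x,P)$ if and only if $a'=-M'x$ and

$$M'P+PM'^T+2D'\operatorname{diag}(x)=0. \tag{2.3}$$

### 2.2 Identifiability

**Definition 2.2.** A vector $k>0$ is *ambiguous* if some $k'>0$ that is not a multiple of $k$ has the same stationary pair. We write $Z(\mathcal R)$ for the set of ambiguous vectors. The CRN is *globally identifiable* if $Z(\mathcal R)=\emptyset$.

This is stationary global identifiability over $\mathbb R^r_{>0}$ in the sense of [10]. The following is the pointwise form of [10, Theorem 3.1].

**Lemma 2.1.** *A vector $k>0$ with stationary pair $(x,P)$ is ambiguous if and only if $\dim\ker A(x,P)\ge2$.*

*Proof.* By the standing assumption, the positive vectors with stationary pair $(x,P)$ are exactly the positive vectors in the kernel. If the kernel contains a vector $v$ independent of $k$, then $k+\varepsilon v$ is such a vector for small $\varepsilon>0$. The converse is immediate. ∎

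**Example 1 (two regulators of one gene).** Let $G$ be $1\to3\leftarrow2$. Consider the two rate vectors

$$(a_1,d_1,a_2,d_2,a_3,d_3,b_{31},b_{32})=(1,1,1,1,1,1,2,2)\quad\text{and}\quad\left(\tfrac32,\tfrac32,\tfrac12,\tfrac12,1,1,\tfrac52,\tfrac32\right).$$

Both give

$$x=\begin{bmatrix}1\\1\\5\end{bmatrix},\qquad P=\begin{bmatrix}1&0&1\\0&1&1\\1&1&9\end{bmatrix}.$$

Thus acyclicity does not imply identifiability. One regulator can be sped up and the other slowed down without changing the data.

### 2.3 The theory of the reals

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a Boolean combination of integer polynomial equations and inequalities has a real solution. The complementary problems form $\forall\mathbb R$. One has $\mathrm{coNP}\subseteq\forall\mathbb R\subseteq\mathrm{PSPACE}$, the second inclusion being due to Canny [3]. We use the following standard result.

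**Theorem 2.1 (see [2, 16]).** *Deciding whether finitely many integer polynomials of degree at most two have a common real zero is $\exists\mathbb R$-complete.*

Writing each unknown as a difference of two positive unknowns shows that the same holds for zeros in the positive orthant.

## 3 Graph Criteria for Identifiability

We first show that all ambiguity in an activation network comes from the relative speeds of its sources. The proof eliminates one vertex at a time, as in [5, Section 5]. The additional step is to show that each regulated gene has a residual variance strictly above the Poisson level. Overdispersion plays a related role in static Poisson graphical models [13].

**Lemma 3.1.** *Let $G$ be acyclic. Suppose that all degradation and activation constants are positive, that $a\ge0$, and that $a_s>0$ at every source $s$. If $M'$ satisfies (2.3) and $d'_s=0$ at every source, then $M'=0$.*

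*Proof.* Every vertex is reachable from a source, so $x>0$. By (2.2), $P$ is then positive definite.

Number the vertices in a topological order, and suppose that rows $1,\dots,i-1$ of $M'$ vanish. If $i$ is a source, row $i$ vanishes by hypothesis. Otherwise, let $\Pi$ and $M_0$ be the leading $(i-1)\times(i-1)$ blocks of $P$ and $M$. Put

$$p=(P_{ji})_{j<i},\qquad m=(b_{ij})_{j<i},\qquad m'=(b'_{ij})_{j<i},$$

and define $v=\Pi^{-1}p$ and $\eta=P_{ii}-x_i-v^Tp$.

The entries $(i,j)$ of (2.2) with $j\le i$ give

$$\Pi m=d_ip-M_0p,\qquad m^Tp=d_i(P_{ii}-x_i).$$

Since $m\ne0$, the first equation implies $p\ne0$, and hence $v\ne0$. Multiply that equation by $v^T$ and use the second one. Together with the leading block of (2.2), this yields

$$d_i\eta=-v^TM_0\Pi v=\sum_{j<i}d_jx_jv_j^2>0.$$

The corresponding entries of (2.3) are $\Pi m'=d_i'p$ and $m'^Tp=d_i'(P_{ii}-x_i)$. They imply $d_i'\eta=0$. Therefore $d_i'=0$ and $m'=0$, which completes the induction. ∎

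**Theorem 3.1.** *If $G$ is acyclic, then for every $k>0$, the dimension of $\ker A(x,P)$ is at most the number of sources. In particular, if $G$ has one source, then $\mathcal R_G$ is globally identifiable.*

*Proof.* By Lemma 3.1 and the relation $a'=-M'x$, a kernel vector is determined by its entries $d'_s$ at the sources. Now apply Lemma 2.1. ∎

For two-layer graphs, the kernel can be described explicitly. Given $k'$, we call $c_i=d_i'/d_i$ the *clock* of species $i$. For a regulator $s$ and targets $t,t'$, put

$$h_{ts}=\frac{b_{ts}}{d_t+d_s},\qquad \bar c_{tt'}=\frac{d_tc_t+d_{t'}c_{t'}}{d_t+d_{t'}}.$$

In particular, $\bar c_{tt}=c_t$.

**Lemma 3.2 (clock equations).** *Let $G$ be two-layer. Let $k$ be a real vector with $d>0$ and $a_s\ne0$ for every regulator $s$, and let $(x,P)$ solve (2.2). Then $k'\mapsto c$ is an isomorphism from $\ker A(x,P)$ onto the solution space of*

$$\sum_s a_sh_{ts}h_{t's}\,(c_s-\bar c_{tt'})=0\qquad\text{for all targets }t,t',\text{ including }t=t'. \tag{3.1}$$

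*Its inverse is given by $d_i'=c_id_i$ and*

$$a_s'=c_sa_s,\qquad b'_{ts}=h_{ts}(d_t'+d_s'),\qquad a_t'=c_ta_t+\sum_s a_sh_{ts}(c_t-c_s). \tag{3.2}$$

*The multiples of $k$ correspond to the constant vectors $c$.*

*Proof.* By (2.2), $x_s=a_s/d_s$, the regulator block of $P$ is $\operatorname{diag}(x_s)$, and $P_{ts}=h_{ts}x_s$. With $Q=P-\operatorname{diag}(x)$, the target block is

$$Q_{tt'}=\sum_s h_{ts}h_{t's}x_s\left(1+\frac{2d_s}{d_t+d_{t'}}\right).$$

The regulator block of (2.3) holds automatically. Entry $(t,s)$ of (2.3) is equivalent to $b'_{ts}=h_{ts}(d'_t+d'_s)$. Entry $(t,t')$ reads

$$\sum_s\left(b'_{ts}h_{t's}+b'_{t's}h_{ts}\right)x_s=(d'_t+d'_{t'})Q_{tt'}.$$

Substituting the expressions for $b'$ and $Q$ reduces this to

$$2\sum_s h_{ts}h_{t's}x_s\,(d'_s-d_s\bar c_{tt'})=0,$$

which is (3.1). Finally, the formulas for $a'$ follow from $a'=-M'x$ and $d_tx_t=a_t+\sum_s h_{ts}(d_t+d_s)x_s$. ∎

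Thus $k>0$ is ambiguous exactly when (3.1) has a nonconstant solution.

**Theorem 3.2.** *Let $G$ be two-layer, with at most two targets per regulator. Then $\mathcal R_G$ is globally identifiable if and only if*

*i) $G$ is connected;*

*ii) no two regulators have the same set of targets;*

*iii) at most one regulator has exactly one target.*

*Proof.* If i) fails, the components can be rescaled separately. If two regulators have the same targets, give them identical rate constants. Assigning them the clocks $1$ and $-1$, and all other species the clock $0$, solves (3.1).

Suppose that ii) holds. Then (3.1) consists of one equation for each target and one for each regulator with two targets. If iii) fails, there are at least two more unknowns than equations, so every $k$ is ambiguous. This proves necessity.

Now assume i)–iii), and let $c$ solve (3.1). Call two distinct targets neighbors if they share a regulator. By i), this defines a connected graph on the targets. By ii), neighbors $t,t'$ share exactly one regulator $s$. Hence $c_s=\bar c_{tt'}$, so

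$$c_s-c_t=\frac{d_{t'}}{d_t+d_{t'}}(c_{t'}-c_t).$$

Insert this into the equations with $t=t'$. By iii), the clock of every target, with at most one exception, is an average of its neighbors' clocks with positive weights.

Suppose that the target clocks are not all equal. Then the sets on which they attain their maximum and their minimum are disjoint, so one of these sets avoids the exceptional target. That set contains all of its neighbors, contradicting connectivity.

Therefore all targets have the same clock, and so do all regulators with two targets. If there is a regulator with one target, the equation at that target gives it the same clock too. Hence $c$ is constant. ∎

### 3.1 Examples

**Example 2 (cascades).** Theorem 3.1 covers the three-gene cascade certified in [10, Example 6]. It also covers cascades of every length, with any additional forward edges.

**Example 3 (a network missed by the Nullstellensatz test).** Take targets $1,2,3$ and regulators $s_{12},s_{13},s_{23}$, where $s_{ij}$ activates $i$ and $j$. This network is globally identifiable by Theorem 3.2.

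The test of [10, Theorem 3.2] succeeds exactly when there is no complex triple $(x,P,k)$ with all $k_j\ne0$, $A(x,P)k=0$, and $\dim\ker A(x,P)\ge2$. Here such a triple exists. Set every $d_i=1$, every activation constant equal to $2$, and every target's basal rate equal to $1$. Give the three regulators the basal rates $2,2,-1$. Then the target clocks $(0,2,-2)$ and regulator clocks $(1,-1,0)$ solve (3.1). By Lemma 3.2, the kernel has dimension at least two, so the test is inconclusive.

## 4 Hardness of Certifying Identifiability

We now allow three targets per regulator. We first turn the clock equations into conditions on triples of targets. We then use these conditions to perform arithmetic on the *lifetimes* $\ell_t=1/d_t$.

**Definition 4.1.** A *triple system* on a finite set $T$ is a family of three-element subsets of $T$, any two of which share at most one element. Each triple is declared either *closed*, written $\{t,p,q\}$, or *pointed* at one member $t$, written $(t;p,q)$. The associated two-layer graph has target set $T$ and the following regulators:

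- for every triple, one regulator of its three members;
- for every pointed triple $(t;p,q)$, one further regulator of $p$ and $q$;
- for every target, one *private* regulator of that target alone.

**Lemma 4.1.** *Consider the graph of a triple system and any $k>0$. Restriction to $T$ is an isomorphism from the solutions of (3.1) onto the vectors $c\in\mathbb R^T$ satisfying*

$$c_t=c_p=c_q\qquad\text{for every closed triple }\{t,p,q\}, \tag{4.1}$$

$$\frac{c_p-c_t}{\ell_p+\ell_t}=\frac{c_q-c_t}{\ell_q+\ell_t}\qquad\text{for every pointed triple }(t;p,q). \tag{4.2}$$

*Proof.* Two distinct targets with a common regulator belong to exactly one triple. Fix a triple, and let $s$ be the regulator of its three members.

If the triple is closed, its three pair equations say that $c_s=\bar c_{tp}=\bar c_{tq}=\bar c_{pq}$. Equivalently, any two of the three numbers $d_i(c_i-c_s)$, for $i\in\{t,p,q\}$, sum to zero. This holds exactly when all three vanish. We obtain (4.1), and $c_s$ is determined.

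If the triple is $(t;p,q)$, the pairs containing $t$ give $c_s=\bar c_{tp}=\bar c_{tq}$. Since

$$\bar c_{tp}-c_t=\ell_t\,\frac{c_p-c_t}{\ell_p+\ell_t},$$

these equations amount to (4.2) and determine $c_s$. The equation for the pair $p,q$ determines the clock of the further regulator, which occurs in no other equation for distinct targets.

It remains to consider the equations with $t=t'$. Each of them determines the clock of the private regulator of $t$, which occurs in no other equation. ∎

The arithmetic that we can implement with triples has the following form. A *proportion system* in positive unknowns $\alpha_1,\dots,\alpha_N$ consists of the inequality $\alpha_1<\alpha_2$ and finitely many equations

$$\frac{\alpha_{i_1}+\alpha_{i_2}}{\alpha_{i_3}+\alpha_{i_4}}=\frac{\alpha_{i_5}+\alpha_{i_6}}{\alpha_{i_7}+\alpha_{i_8}}, \tag{4.3}$$

where indices may repeat.

**Lemma 4.2.** *Let $V\subseteq\mathbb R^m_{>0}$ be the set of positive common zeros of given integer polynomials. One can construct in polynomial time a proportion system whose solution set is mapped homeomorphically onto $V\times\mathbb R_{>0}$ by*

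$$\alpha\longmapsto\big((\alpha_4/\alpha_1,\dots,\alpha_{m+3}/\alpha_1),\ \alpha_1\big).$$

*Proof.* Write each polynomial equation in $\xi_1,\dots,\xi_m$ as $1+F^+=1+F^-$, where $F^\pm$ have nonnegative coefficients. Evaluate both sides by additions and multiplications, starting from $1$ and the unknowns. Use repeated doubling for coefficients and repeated squaring for powers. Introduce a new unknown for the constant $1$ and for each intermediate value. All of these values are positive.

The constant $1$ is specified by an equation $\xi\xi=\xi$, and equality of two unknowns is expressed by multiplication by $1$. We obtain a system of equations of the forms

$$\xi_i+\xi_j=\xi_l,\qquad \xi_i\xi_j=\xi_l, \tag{4.4}$$

whose positive solution set is the graph of a polynomial map over $V$.

Now impose $\alpha_1<\alpha_2$ and

$$\frac{\alpha_1+\alpha_3}{2\alpha_2}=\frac{2\alpha_1}{2\alpha_1},\qquad \frac{\alpha_1+\alpha_2}{2\alpha_3}=\frac{2\alpha_1}{2\alpha_2},$$

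where $2\alpha$ stands for $\alpha+\alpha$. With $\tau=\alpha_2/\alpha_1$, these equations say that $\alpha_3/\alpha_1=2\tau-1$ and $(\tau-1)(\tau-2)=0$. Together with the inequality, they are equivalent to $\alpha_2=2\alpha_1$ and $\alpha_3=3\alpha_1$.

Represent $\xi_i$ by $\alpha_{i+3}/\alpha_1$. The equations (4.4) then become, respectively,

$$\frac{\alpha_{i+3}+\alpha_{j+3}}{2\alpha_{l+3}}=\frac{2\alpha_1}{2\alpha_2},\qquad \frac{2\alpha_{i+3}}{2\alpha_{l+3}}=\frac{2\alpha_1}{2\alpha_{j+3}}.$$

Both have the form (4.3), and $\alpha_1$ remains free. ∎

**Theorem 4.1 (universality).** *Let $V\subseteq\mathbb R^m_{>0}$ be the set of positive common zeros of given integer polynomials. One can construct in polynomial time a two-layer graph $G$, with at most three targets per regulator and at most nine regulators per target, for which there is a homeomorphism*

$$Z(\mathcal R_G)\longrightarrow V\times\mathbb R^L_{>0}$$

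*for some $L$. Its first component is $k\mapsto(d_{t_0}/d_{t_1},\dots,d_{t_0}/d_{t_m})$, for certain targets $t_0,\dots,t_m$.*

*Proof.* Start with the proportion system of Lemma 4.2. We build a triple system in four steps, coloring some of its targets white or black.

*Step 1: basic targets and bridges.* Create white targets $w_1,\dots,w_N$ and a black target $e_0$. For each equation (4.3), create four new black targets, denoted $e_1,\dots,e_4$ when that equation is under discussion. Call all of these targets *basic*.

A *bridge* is a list $(w,w';e,e')$ of two white and two black basic targets, with repetitions allowed. For the inequality, use the bridge $(w_1,w_2;e_0,e_0)$. For each equation, use the four bridges

$$(w_{i_1},w_{i_2};e_1,e_2),\quad (w_{i_3},w_{i_4};e_3,e_4),\quad (w_{i_5},w_{i_6};e_1,e_2),\quad (w_{i_7},w_{i_8};e_3,e_4). \tag{4.5}$$

*Step 2: copies.* Suppose that a basic target $v$ occurs $\mu$ times in the bridges. Create *copies* $v^1,\dots,v^\mu$ of the same color, and assign one to each occurrence. Also create *pivots* $\pi^1,\dots,\pi^\mu$ of the opposite color. With $v^0=v$, add the pointed triples

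$$(\pi^j;\,v^{j-1},v^j),\qquad j=1,\dots,\mu. \tag{4.6}$$

*Step 3: bridge targets.* For each bridge, let $\tilde w,\tilde w',\tilde e,\tilde e'$ be the copies assigned to its four entries. Create an uncolored target $z$, and add the pointed triples

$$(\tilde w;\,\tilde e,z),\qquad (\tilde e';\,\tilde w',z). \tag{4.7}$$

*Step 4: ties.* To *tie* distinct targets $p,q$, create three uncolored *fillers* $f_1,f_2,f_3$ and add the closed triples $\{p,f_1,f_2\}$ and $\{q,f_2,f_3\}$. By (4.1), a tie requires these five targets to have the same clock, and imposes nothing else.

List all white targets, including copies and pivots, and tie consecutive ones. Do the same for the black targets. For each equation, let $z_1,\dots,z_4$ be the targets of the bridges (4.5), in that order. Tie $z_1$ to $z_2$, and tie $z_3$ to $z_4$.

*The result is a triple system.* A closed triple contains only one target that is not a filler. Hence it shares at most one target with any pointed triple or any triple of another tie. The two triples of one tie share only $f_2$.

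Two triples of type (4.6) share at most one target. Two triples of type (4.7) share at most a bridge target, because each copy is used in only one such triple. Finally, a triple (4.7) contains no pivot and only one target of each color. It therefore meets a triple (4.6) at most once.

Let $G$ be the associated graph. Each target belongs to at most two closed triples and at most three pointed triples. It therefore has at most $2+2\cdot3+1=9$ regulators. The size of $G$ is linear in the number of unknowns and equations of the proportion system.

*The ambiguous vectors.* Consider a solution of (4.1) and (4.2). All white targets have one clock $c_W$, and all black targets have one clock $c_B$. The first triple in (4.7) gives

$$c_z=c_W+(c_B-c_W)\frac{\ell_{\tilde w}+\ell_z}{\ell_{\tilde w}+\ell_{\tilde e}}.$$

The ties determine the clocks of the fillers. Thus $c$ is constant if $c_W=c_B$. Otherwise, we may subtract a constant and rescale. By Lemmas 2.1, 3.2, and 4.1, $k$ is ambiguous if and only if there is a solution with $c_W=0$ and $c_B=1$.

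With these two values, the triples (4.6) say exactly that $\ell_{v^j}=\ell_{v^{j-1}}$. Let a bridge $(w,w';e,e')$ have lifetimes $(\alpha,\alpha';\beta,\beta')$. Its two triples then say that

$$\alpha+\ell_z=c_z(\alpha+\beta),\qquad \beta'+\ell_z=(1-c_z)(\alpha'+\beta').$$

Solving these two linear equations gives

$$c_z=\frac{\alpha+\alpha'}{\alpha+\alpha'+\beta+\beta'},\qquad \ell_z=\frac{\alpha'\beta-\alpha\beta'}{\alpha+\alpha'+\beta+\beta'}. \tag{4.8}$$

The only remaining conditions are $c_{z_1}=c_{z_2}$ and $c_{z_3}=c_{z_4}$, for each equation.

Write $\alpha_i=\ell_{w_i}$ and $\beta_j=\ell_{e_j}$. We have shown that $k>0$ is ambiguous if and only if the following hold:

(a) every copy has the lifetime of its basic target;

(b) every bridge target has the lifetime given in (4.8);

(c) for every equation,

$$\frac{\alpha_{i_1}+\alpha_{i_2}}{\alpha_{i_3}+\alpha_{i_4}}=\frac{\beta_1+\beta_2}{\beta_3+\beta_4}=\frac{\alpha_{i_5}+\alpha_{i_6}}{\alpha_{i_7}+\alpha_{i_8}}.$$

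The lifetime in (4.8) is positive exactly when $\beta/\beta'>\alpha/\alpha'$. For the bridge $(w_1,w_2;e_0,e_0)$, this says that $\alpha_1<\alpha_2$. Hence every ambiguous vector gives a solution $\alpha$ of the proportion system.

Conversely, fix any such solution. For each equation, assign arbitrary positive values to

$$\beta_1+\beta_2,\qquad \frac{\beta_1}{\beta_2}-\max\left\{\frac{\alpha_{i_1}}{\alpha_{i_2}},\frac{\alpha_{i_5}}{\alpha_{i_6}}\right\},\qquad \frac{\beta_3}{\beta_4}-\max\left\{\frac{\alpha_{i_3}}{\alpha_{i_4}},\frac{\alpha_{i_7}}{\alpha_{i_8}}\right\}.$$

Condition (c) determines $\beta_3+\beta_4$, and hence all four $\beta_j$. Positivity of the last two displayed quantities is equivalent to positivity of the four bridge lifetimes. Conditions (a) and (b) now determine the lifetimes of all copies and bridge targets.

The lifetimes of $e_0$, the pivots, and the fillers are free. So are all rate constants other than the degradation constants of targets. Every ambiguous vector arises exactly once in this way, and the correspondence is continuous in both directions. Composing with Lemma 4.2 proves the theorem, with $t_0=w_1$ and $t_i=w_{i+3}$. ∎

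**Theorem 4.2.** *Deciding whether an acyclic activation network is globally identifiable is $\forall\mathbb R$-complete. This remains true for two-layer networks with at most three targets per regulator and at most nine regulators per target. For general mass action CRNs, the problem is $\forall\mathbb R$-complete as a promise problem, the promise being the standing assumption.*

*Proof.* Under the standing assumption, identifiability fails exactly when there exist $x\ge0$, a symmetric matrix $P$, and $k,k'>0$ such that

$$A(x,P)k=A(x,P)k'=0,\qquad \sum_{i<j}(k_ik_j'-k_jk_i')^2>0.$$

This is an existential sentence of polynomial size, once large powers are expressed by repeated squaring. The upper bounds follow.

The network of Theorem 4.1 is globally identifiable exactly when $V=\emptyset$. Hardness therefore follows from Theorem 2.1. ∎

**Remark 4.1.** Unless $\mathrm P=\mathrm{NP}$, Theorem 3.2 has no polynomial time analogue for three targets per regulator. Unless $\mathrm{NP}=\mathrm{coNP}$, no sound proof system gives every identifiable network a certificate of polynomial size that can be checked in polynomial time. This includes the Positivstellensatz certificates suggested in [10].

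The hardness comes from requiring identifiability at *every* rate vector. By condition (a), the ambiguous sets constructed above have measure zero. If such sets may be ignored, there is an efficient test, even for nonlinear networks. It combines the flux coordinates of Clarke [4] with random rank evaluation, which Sedoglavic [18] used for differential equation models.

**Theorem 4.3.** *Let $\mathcal R$ satisfy the standing assumption, and suppose that its equilibrium is positive for every $k>0$. Then $Z(\mathcal R)$ either equals $\mathbb R^r_{>0}$ or has Lebesgue measure zero. The two cases can be distinguished in randomized polynomial time, with one-sided error.*

*Proof.* Since $J$ is invertible, $S$ has rank $n$. Thus

$$\mathcal D=\mathbb R^n_{>0}\times(\ker S\cap\mathbb R^r_{>0})$$

is an open subset of the $r$-dimensional space $\mathbb R^n\times\ker S$. The map $(\lambda,q)\mapsto k$ given by $k_j=q_j\lambda^{y_j}$ is a smooth bijection from $\mathcal D$ onto $\mathbb R^r_{>0}$. The corresponding equilibrium is $x_i=1/\lambda_i$.

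Put $\Lambda=\operatorname{diag}(\lambda)$. Then $J=\sum_jq_j\nu_jy_j^T\Lambda$. Cramer's rule applied to (2.1) gives $P=\hat P/\delta$. Here $\delta$ and the entries of $\hat P$ are polynomials in $(\lambda,q)$ of degree at most $n(n+1)$, and $\delta\ne0$ on $\mathcal D$.

After rows and columns are multiplied by nonzero factors, column $j$ of $A(x,P)$ consists of $\nu_j$ and the upper triangular entries of

$$\nu_jy_j^T\Lambda\hat P+\hat P\Lambda y_j\nu_j^T+\delta\,\nu_j\nu_j^T.$$

Call the resulting polynomial matrix $\hat A$. By Lemma 2.1, a point of $\mathcal D$ is ambiguous exactly when all minors of $\hat A$ of order $r-1$ vanish there. If they vanish identically on $\mathbb R^n\times\ker S$, every $k$ is ambiguous. Otherwise, $Z(\mathcal R)$ is the smooth image of a null set, and so is null.

Choose a basis of $\mathbb R^n\times\ker S$ consisting of integer vectors. Draw the coordinates of a point independently and uniformly from $\{1,\dots,3r(n^2+n+1)\}$. The matrix $\hat A$ and its rank at that point can be computed in polynomial time. In the first case, the rank is always below $r-1$. In the second, some minor is a nonzero polynomial of degree less than $r(n^2+n+1)$. By the Schwartz–Zippel lemma [17], the rank is then at least $r-1$ with probability at least $2/3$. ∎

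### 4.1 Examples

**Example 4 (no rational witness).** Apply Theorem 4.1 to $\xi^2=2$. The resulting network is not globally identifiable, but at every ambiguous vector two degradation constants have ratio $\sqrt2$. No rational rate vector is ambiguous.

**Example 5 (no witness of moderate size).** Apply the theorem to $\xi_1=2$ and $\xi_{i+1}=\xi_i^2$ for $i<m$. The resulting network has $O(m)$ species and is not globally identifiable. At every ambiguous vector, two degradation constants have ratio $2^{2^{m-1}}$.

## 5 Model Discrimination

Following [10], a CRN is *discriminable* between two sets of rate vectors if no vector in the first set has the same stationary pair as a vector in the second. The main case studied there is that exactly one of two given reactions is present.

We consider the question of which of two genes has basal production. Given distinct targets $p,q$ of a two-layer network, let

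$$K_1=\{k: a_q=0,\text{ all other entries positive}\},\qquad K_2=\{k: a_p=0,\text{ all other entries positive}\}.$$

Equations (2.2) still determine a unique stationary pair on these sets.

**Theorem 5.1.** *Deciding discriminability between $K_1$ and $K_2$ is $\forall\mathbb R$-complete, even for two-layer activation networks with at most three targets per regulator and at most nine regulators per target.*

*Proof.* Membership follows as in Theorem 4.2. For hardness, take the network of Theorem 4.1, and let $p,q$ be two of its pivots. We show that discrimination fails exactly when $V\ne\emptyset$.

Suppose that $k\in K_1$ and $k'\in K_2$ have the same stationary pair. They are not proportional, so by Lemma 3.2, (3.1) has a nonconstant solution. These equations do not involve the basal rates of targets. Replacing $a_q$ by $1$ therefore gives an ambiguous positive vector, and hence $V\ne\emptyset$.

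Conversely, suppose that $V\ne\emptyset$, and choose target lifetimes satisfying (a)–(c). For any positive values of the other rate constants, let $c$ be the solution of (3.1) with $c_W=0$ and $c_B=1$. For each target $t$, put

$$\sigma_t=\sum_s a_sh_{ts}(c_t-c_s).$$

Let $t$ be a pivot. The regulators of its closed triples have clock $c_t$. Its only other regulators are its private regulator $s'$ and the regulator $s$ of its pointed triple. The clock $c_s$ depends only on the target lifetimes. It lies strictly between $0$ and $1$, so it differs from $c_t$.

The equation (3.1) with $t'=t$ reads

$$a_sh_{ts}^2(c_t-c_s)+a_{s'}h_{ts'}^2(c_t-c_{s'})=0.$$

Consequently,

$$\sigma_t=a_sh_{ts}(c_t-c_s)\left(1-\frac{h_{ts}}{h_{ts'}}\right).$$

Varying $b_{ts'}$ gives this quantity either sign. Choose the private activation constants of $p$ and $q$ so that $\sigma_p<0<\sigma_q$.

Take $\varepsilon>0$ small enough that all entries of $\mathbf 1+\varepsilon c$ are positive. Let $k'$ be the kernel vector with these clocks. By (3.2), all of its entries are positive except possibly the basal rates of targets, which are

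$$a'_t=(1+\varepsilon c_t)a_t+\varepsilon\sigma_t.$$

Neither $c$ nor $\sigma$ depends on the basal rates of targets, so we may still choose those rates. Put $a_q=0$ and $a_p=-\varepsilon\sigma_p/(1+\varepsilon c_p)$, and take every other $a_t$ large enough that $a_t'>0$. Then $k\in K_1$ and $k'\in K_2$ have the same stationary pair. ∎

## 6 Recovering a Graph Criterion with Extrinsic Noise

We finally consider variation in copy number, using the extrinsic noise model of [10]. Let $G$ be acyclic, with set of sources $R$. Each cell draws a vector $u$ from a known finite set $U\subset\mathbb R^R_{>0}$, with known probabilities $\rho(u)>0$. In that cell, the basal rate of each source $s$ is $u_sa_s$, and all other rate constants are unchanged. If $(x(u),P(u))$ is the resulting stationary pair, the observed distribution is

$$\sum_{u\in U}\rho(u)\,\mathcal N\big(x(u),P(u)/\Omega\big). \tag{6.1}$$

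Global identifiability now means that (6.1) determines every $k>0$ up to a common factor.

We say that the copy numbers *vary separately* if the affine span of $U$ is $\mathbb R^R$. This holds, for example, if they are independent and nonconstant. The general certificates of [10] use added reporter genes to match mixture components with values of $u$. Here the sources themselves serve that purpose.

**Theorem 6.1.** *Let $G$ be acyclic, and suppose that the copy numbers of its sources vary separately. Then $\mathcal R_G$ is globally identifiable from (6.1), without added reporters, if and only if $G$ is connected.*

*Proof.* If $G$ is disconnected, its components can be rescaled separately. Suppose that it is connected, and that $k,k'>0$ give the same mixture.

A finite mixture of nondegenerate Gaussian distributions determines its distinct components and their weights [20]. For a source $s$, we have $x_s(u)=u_sa_s/d_s$. The overall mean therefore determines $a_s/d_s$, and the mean of each component then determines its label $u$. Hence $k$ and $k'$ give the same pair $(x(u),P(u))$ for every $u\in U$. In particular, $M'$ satisfies (2.3) for each of these pairs.

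For fixed $M$, the solution of (2.2) is linear in the basal rates. Thus

$$(x(u),P(u))=(x^0,P^0)+\sum_{s\in R}u_s\,(x^s,P^s),$$

where $(x^s,P^s)$ is obtained by setting all basal rates except $a_s$ to zero. Equation (2.3) is linear in $(x,P)$, and $U$ has full affine span. Therefore $M'$ satisfies (2.3) for each pair $(x^s,P^s)$.

Let $G_s$ be the subgraph induced by $s$ and the vertices reachable from it. Its only source is $s$, and no edge leaves it. Give it the basal rate $a_s$ at $s$ and zero basal rates elsewhere. Its stationary pair, extended by zeros, solves the equations defining $(x^s,P^s)$, so it equals $(x^s,P^s)$.

We can now apply Lemma 3.1 on $G_s$ to the corresponding block of $M'-(d_s'/d_s)M$. This block vanishes. Every edge $j\to i$ belongs to some $G_s$, and consequently

$$\frac{d_j'}{d_j}=\frac{b'_{ij}}{b_{ij}}=\frac{d_i'}{d_i}.$$

Since $G$ is connected, $M'=cM$ for one constant $c$. The equations for the means then give $a'=ca$. ∎

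**Example 1 (continued).** Suppose that both regulators are placed on one plasmid, so that $u_1=u_2=u$. The two rate vectors of Example 1 remain indistinguishable: both give $x=(u,u,1+4u)$, $P_{13}=P_{23}=u$, and $P_{33}=1+8u$. With two plasmids and $U=\{(1,1),(2,1),(1,2)\}$, the network is globally identifiable by Theorem 6.1.

**Remark 6.1.** Salehkaleybar [15] obtains generic identifiability of Ornstein–Uhlenbeck models from interventions, under conditions on the graph and the spectrum. That work also gives an example in which several root vertices prevent identification up to one scale. Theorem 6.1 concerns a more specific noise model, but it holds at every positive rate vector and uses a single unlabeled population.

## 7 Conclusion

Global identifiability from the stationary LNA is as hard to decide as the unsolvability of real polynomial systems. The difficulty is already present in two-layer networks of bounded degree, with no feedback and no nonlinear reactions. It arises from the unknown relative speeds of the unregulated genes. It disappears when there is only one such gene, or when their copy numbers vary separately. Table 1 collects the results.

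| Acyclic activation networks | Global identifiability |
|---|---|
| One source | Always holds |
| Two layers, at most two targets per regulator | Conditions i)–iii) of Theorem 3.2 |
| Two layers, at most three targets per regulator | $\forall\mathbb R$-complete to decide |
| Source copy numbers varying separately, as in Section 6 | Holds exactly for connected graphs |

*Table 1. Global identifiability under the LNA, with all species measured.*

Our construction uses an unbounded number of sources, and we do not know the complexity when their number is fixed and at least two. We have also taken the activation graph as known. It remains to describe which different graphs can give the same stationary pair, a question studied for Lyapunov models in [1].
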